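# A Polylogarithmic Guarantee for the Dynamic Traveling Salesman Problem with Stochastic Arc Costs and Monotone Cost-to-Go

Claude

*Autonomous unpublished manuscript*

We study the dynamic traveling salesman problem (TSP) of Toriello, Haskell and Poremba, in which the cost vectors of the arcs leaving different cities are independent and each is revealed when the salesman reaches its city. Their rollout policy has a guarantee linear in the number $n$ of cities under three conditions: each arc's cost varies by a factor of at most $\Gamma$, the lowest costs form a symmetric metric, and the optimal expected cost-to-go is monotone in the set of remaining cities. Assuming only nonnegative costs and monotonicity, we give a randomized policy whose expected cost is $O(\log^3 n)$ times optimal. It runs in polynomial time given samples of the costs. In contrast, when $\Gamma$ is large, the rollout policy and every fixed tour can lose a factor of $n/4$ under all three conditions. If monotonicity holds and all costs are positive and within a factor $R\ge2$ of one another, we obtain a guarantee of $O(\log^3 R)$ for every $n$.

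*Subject classifications:* traveling salesman problem; stochastic vehicle routing; approximation algorithm; assignment problem.

## 1. Introduction

The traveling salesman problem (TSP) is the basic model for sequencing the stops of a vehicle. In practice, travel costs are often uncertain when a route is planned and become known while it is driven. A dynamic policy can use this information, and may cost far less than any tour fixed in advance.

Toriello, Haskell and Poremba (2014), henceforth THP, modeled this setting by letting the salesman see the costs of the arcs leaving a city when he arrives there. They derived a lower bound by approximate linear programming (ALP) and analyzed a rollout policy that recomputes this bound at each step. Their main performance result (Theorem 3 of their paper) bounds the ratio of this policy's expected cost to the optimum by

$$1+\Big(1-\frac{5}{8\Gamma}\Big)n. \tag{1}$$

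Here $\Gamma$ bounds the ratio between an arc's highest and lowest cost. The result also requires the lowest costs to form a symmetric metric, and the optimal expected cost-to-go to be monotone in the set of remaining cities. THP point out that a fixed Christofides tour achieves the ratio $3\Gamma/2$. Neither guarantee says much when costs are highly variable, which is when a dynamic policy has the most to gain.

We show that monotonicity and nonnegative costs already suffice for a polylogarithmic guarantee. Our policy moves by solving assignment problems on random sets of cities. If the salesman's position is uniformly distributed within such a set, he pays only an average share of the assignment's cost. The difficulty is that he must avoid the cities he has visited, and conditioning on those cities can destroy uniformity. We therefore mix his path with simulated paths and avoid all of them, in a way that keeps his position exactly uniform.

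### 1.1. Our Contribution

Our main results are the following.

**Section 2.** Under all of THP's conditions, with $\Gamma$ large, their rollout policy and every fixed tour can cost more than $n/4$ times the optimum. A sublinear guarantee that is independent of $\Gamma$ thus requires a different policy.

**Section 3.** For nonnegative costs, monotonicity implies that the expected optimal assignment cost on any subset of cities is at most twice the optimum.

**Section 4.** For nonnegative costs and a monotone cost-to-go, we give a randomized polynomial-time policy with ratio $3(\lceil\log_2n\rceil+1)^3$. It needs no bound $\Gamma$, no symmetry and no triangle inequality. If the costs are also positive and within a factor $R>1$ of one another, $n$ may be replaced by $R$. For nonnegative costs that satisfy the triangle inequality almost surely, we obtain the ratio $O(\log^3n)$ even against a salesman who knows all costs in advance.

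These are asymptotic improvements: our ratio falls below $n$ only when $n$ exceeds roughly $10^4$. When THP's conditions hold and $\Gamma=o(\log^3n)$, a fixed tour's guarantee is still smaller than our general one. Our policy also uses samples of the costs, whereas the ALP uses their means and supports.

### 1.2. Literature Review

The closest work is THP. Progress on the deterministic TSP has since improved the constants in both of the guarantees above. The factor $5/8$ in (1) comes from the integrality gap of the linear relaxation of the path TSP. Li (2026) shows that this gap is exactly $3/2$, which replaces $5/8$ by $2/3$. The algorithm of Karlin et al. (2021) lowers the fixed-tour ratio to $(3/2-\varepsilon)\Gamma$ for a small constant $\varepsilon>0$. The better of the two guarantees remains of order $\min\{n,\Gamma\}$, and we know of no earlier guarantee of smaller order under THP's conditions.

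Cheong and White (2012) and Secomandi (2003) study related dynamic models with random travel costs. Much of the approximation literature on stochastic routing concerns instead a random set of customers in a known metric; see, e.g., Gupta et al. (2017) and Christalla et al. (2025).

Building a tour from assignments on subsets of the cities goes back to the logarithmic approximation of Frieze et al. (1982) for the deterministic asymmetric TSP. Constant ratios are now known for that problem (Svensson et al. 2020, Vygen 2026). These algorithms see all costs in advance and use the triangle inequality to skip repeated cities. We can do neither.

Our basic move comes from online matching. The SOAR policy of Chen et al. (2026) adds simulated requests to a real one, solves an assignment problem, and carries out only the real request's assignment. Its analysis uses exchangeability to keep the set of free servers uniformly distributed, an invariant that also underlies the algorithm of Gupta et al. (2019); see also Bansal et al. (2026). Parts (a) and (c) of Lemma 2 adapt that argument. Placing one distinguished path among auxiliary paths to preserve a distribution is also the idea behind conditional particle filters (Andrieu et al. 2010). In routing, each decision determines the origin of the next one. Our contribution is the recursive construction that handles this dependence without revisiting a city.

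Section 2 states the model and examines the earlier solutions. Section 3 introduces the assignment bound, and §4 constructs and analyzes the policy. Section 5 concludes, and the appendix proves the two negative results of §2.

## 2. Problem Formulation and Preliminaries

The salesman leaves a depot $0$, visits every city of $N=\{1,\dots,n\}$ exactly once, and returns to $0$. We take $n\ge2$. On reaching $i$ he learns the vector $C_i=(C_{ij}:j\ne i)$ of outgoing costs. These vectors have compact supports, and the entries of one vector may be correlated. The vectors $C_0,\dots,C_n$ are mutually independent. (THP speak of pairwise independence, but their dynamic program treats each vector as independent of the whole history.) We write $C$ for the full cost matrix, and $\bar c_{ij}$, $\underline c_{ij}$, $\hat c_{ij}$ for the mean, lowest and highest values of $C_{ij}$.

Let $v(i,U)$ be the optimal expected cost-to-go from $i$, before $C_i$ is seen, when the cities in $U$ remain. Then

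$$v(i,\varnothing)=\bar c_{i0},\qquad v(i,U)=\mathsf E\Big[\min_{j\in U}\{C_{ij}+v(j,U\setminus j)\}\Big]\quad(U\neq\varnothing), \tag{2}$$

and the optimal expected cost is $\mathrm{OPT}=v(0,N)$. THP prove (1) under the following conditions.

(i) $\underline c_{ij}>0$ and $\hat c_{ij}\le\Gamma\underline c_{ij}$ for every arc.

(ii) The matrix $\underline c$ is a symmetric metric.

(iii) $v(i,U)\le v(i,U\cup j)$ and $v(i,N\setminus i)\le\mathrm{OPT}$, for all distinct $i,j\in N$ and $U\subseteq N\setminus\{i,j\}$.

Condition (iii) is what we call monotonicity. Our guarantee needs only

$$0\le v(i,U)\le \mathrm{OPT}\qquad\forall\, i\in N,\ U\subseteq N\setminus i. \tag{3}$$

This follows from (iii) whenever costs are nonnegative. It is also implied by the hypotheses of THP's generic result for price-directed policies (their Theorem 2).

A *scenario* is an independent sample of $C$. Our policy accesses the distribution only through scenarios. In running times, drawing a cost, drawing a uniformly random city and performing an arithmetic operation each count as one step.

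### 2.1. Comparison to Static and Rollout Solutions

At city $i$ with remaining set $U$, THP's rollout policy chooses $j\in U$ to minimize $C_{ij}$ plus the optimal ALP value for the problem that starts at $j$ and visits $U\setminus j$. We use just one property of that value: it is determined by the means and supports of the cost vectors.

**Proposition 1.** *For every $n\ge2$ and all sufficiently large $\Gamma$, there is an instance satisfying (i)–(iii) on which THP's rollout policy has expected cost greater than $(n/4)\mathrm{OPT}$, and every fixed tour has expected cost greater than $(n/2)\mathrm{OPT}$.*

The linear growth of (1) is therefore a property of the policy itself. We will dispense with (i) and (ii). The next result shows that we could not instead drop (iii).

**Proposition 2.** *Let $\rho(n)\ge1$ be a polynomial. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time policy has expected cost at most $\rho(n)\mathrm{OPT}$ on all instances that satisfy (i) and (ii) for some $\Gamma$.*

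Both proofs are in the appendix.

## 3. Assignment Bound

A *cycle cover* of a set $W\subseteq N$ with $|W|\ge2$ is a permutation $\sigma$ of $W$ with no fixed point. Its cost under a matrix $c$ is $\sum_{i\in W}c_{i\sigma(i)}$. Let $a(W,c)$ be the minimum such cost, with $a(W,c)=0$ when $|W|\le1$.

Finding a minimizer is an assignment problem. We fix a deterministic polynomial-time algorithm whose output depends only on the set $W$ and on $c$, and call that output *the* optimal cycle cover. Define

$$A=\max_{W\subseteq N}\mathsf E[a(W,C)],\qquad B=\max\Big\{0,\ \max_{i,j\in N,\ i\ne j}\bar c_{ij}\Big\}.$$

Both numbers are nonnegative. The policy does not compute them.

**Lemma 1.** *If (3) holds, then $B\le\mathrm{OPT}$ and $A\le2\,\mathrm{OPT}$.*

**Proof.** By (2) and (3), $\bar c_{ij}=v(i,\{j\})-v(j,\varnothing)\le\mathrm{OPT}$. Since $\mathrm{OPT}\ge0$, this proves the first claim.

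Let $|W|\ge2$ and fix $i\in W$. Follow an optimal policy from $i$ through $W\setminus i$ to the depot, and let $J\ne i$ be the last city before the depot. The event $\{J=j\}$ is determined by the vectors $C_l$ with $l\in W\setminus j$, so it is independent of $C_j$. Replacing the arc $(J,0)$ by $(J,i)$ produces a cycle cover of $W$. Since $\bar c_{j0}=v(j,\varnothing)\ge0$,

$$\mathsf E[a(W,C)]\le v(i,W\setminus i)+\sum_{j\in W\setminus i}\mathsf P(J=j)(\bar c_{ji}-\bar c_{j0})\le\mathrm{OPT}+B\le2\,\mathrm{OPT}.\qquad\square$$

We will show that, apart from the two depot arcs, every instance can be toured at expected cost $O(\log^3n)(A+B)$. At least one logarithmic factor is necessary in such a statement.

**Example 1 (Logarithmic Gap).** Let arcs into the depot cost zero, and let all other costs be independent and uniform on $[0,1]$. By symmetry it is optimal to take the cheapest available arc, so $v(i,U)=\sum_{k=1}^{|U|}1/(k+1)$. Thus (iii) holds and $\mathrm{OPT}=\Theta(\log n)$, while $B=1/2$.

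Karp (1987) proved that the optimal $r\times r$ assignment with independent uniform $[0,1]$ costs has expected cost at most $2$ for every $r$. If $|W|$ is even, we can split $W$ into halves and assign each half to the other. If $|W|\ge3$ is odd, we first cover three cities by a cycle of expected cost $3/2$. Hence $A\le11/2$.

## 4. Assignment-Directed Policies

We first analyze a single move, then combine moves into long paths, and finally combine these paths into a tour.

### 4.1. Exchange Step

A *table* on a nonempty set $U\subseteq N$ assigns to each $u\in U$ a simple path $T(u)$ in $U$ that ends at $u$. The path may consist of $u$ alone. In the policy, one entry of the table will be the salesman's actual path.

Fix a table $T$, and let $W$ be a multiset of cities of $U$. A city $u$ is *clear* in $W$ if it occurs exactly once in $W$ and lies on no path $T(w)$ with $w\in W$, $w\ne u$. It is *active* in $W$ if it is clear and some other city is also clear. The number of active cities is thus never one.

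Given a cost matrix, let $\sigma_W$ be the permutation of $U$ that follows the optimal cycle cover of the active cities and fixes all other cities. We write $+$ and $-$ for adding and removing one copy of a city. For a multiset $S$, define

$$G(S)=\{u\in U: u\text{ is active in }S+u\}.$$

This set does not depend on the costs. By the definition of a clear city,

$$G(S)\text{ contains no city of }T(w),\qquad\forall\,w\in S. \tag{4}$$

**Lemma 2.** *Let $T$ be a table on $U$ whose paths have at most $\ell$ cities, and let $s\ge1$ be an integer. Let $x,w_1,\dots,w_s$ be uniform on $U$ and let $\tilde C$ be a scenario, all independent. Using the costs $\tilde C$, set*

$$W=\{x,w_1,\dots,w_s\},\qquad y=\sigma_W(x),\qquad S=W-y,$$

*where $W$ and $S$ are multisets. Then the following hold.*

*(a) The city $y$ is uniform on $U$ and independent of $(S,\tilde C)$.*

*(b) The events $\{x\text{ is active in }W\}$, $\{y\ne x\}$ and $\{y\in G(S)\}$ coincide. When they occur, $x\in S$ and $x=\sigma_{S+y}^{-1}(y)$.*

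*(c) With the convention $\tilde C_{xx}=0$, we have $\mathsf E[\tilde C_{xy}]\le A/(s+1)$.*

*(d) $\mathsf E|G(S)|\ge|U|-2s\ell$.*

**Proof.** (a) Given $(W,\tilde C)$, the probability that $x=u$ is the multiplicity of $u$ in $W$ divided by $s+1$. The map $\sigma_W$ is determined by $(W,\tilde C)$. It permutes a set of cities of multiplicity one and fixes the rest, so it preserves this conditional distribution. Hence $(y,W,\tilde C)$ has the same distribution as $(x,W,\tilde C)$, and $(y,S,\tilde C)$ has the same distribution as $(x,W-x,\tilde C)$. The three components of the last triple are independent.

(b) The map $\sigma_W$ sends each active city to a different active city and fixes all others. So $x$ is active exactly when $y\ne x$, and exactly when $y$ is active in $W=S+y$. The last two claims follow from $W=S+y$ and $y\neq x$.

(c) Let $W^*$ be the set of active cities. By the conditional distribution used in (a),

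$$\mathsf E[\tilde C_{xy}\mid W,\tilde C]=\frac{a(W^*,\tilde C)}{s+1}.$$

The set $W^*$ is independent of $\tilde C$, so the numerator has expectation at most $A$.

(d) Write $w_0=x$. The city $w_p$ fails to be clear only if it lies on $T(w_q)$ for some $q\ne p$; this includes the case $w_p=w_q$. For each $p$, that event has probability at most $s\ell/|U|$. If $w_0$ and $w_1$ are both clear, they are distinct and $x$ is active. By (a) and (b),

$$\frac{\mathsf E|G(S)|}{|U|}=\mathsf P(y\in G(S))=\mathsf P(x\text{ is active in }W)\ge1-\frac{2s\ell}{|U|}.\qquad\square$$

Thus a salesman who moves from $x$ to $y$ lands at a uniformly distributed city of $G(S)$. By (4), this whole set avoids the path $T(x)$. If $s\ell$ is small compared with $|U|$, it contains most of $U$ on average.

### 4.2. Recursive Runs

We say that the policy *reads* $C_i$ when it uses this vector to make a decision. It will do so only when leaving $i$.

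Fix positive integers $s_1,s_2,\dots$. The procedure $\mathrm{RUN}(k,U,x)$ is called when the salesman is at $x\in U$, has visited no other city of $U$, and has not read $C_x$. It returns his final city and a table on $U$. A *simulated* call follows the same instructions, except that neither it nor its recursive calls move the salesman or read a vector. Its scenarios are used as drawn.

For $k=0$, the procedure returns $x$ and the table of one-city paths. For $k\ge1$, it has four steps.

1. **First half.** Let $(x_1,T)$ be the output of $\mathrm{RUN}(k-1,U,x)$. Active cities, $\sigma$ and $G(\cdot)$ below refer to this table.

2. **Exchange.** Form $W$ from $x_1$ and $s_k$ independent uniform cities of $U$, and draw a scenario $\tilde C$. If $x_1$ is active in $W$, read $C_{x_1}$ and overwrite row $x_1$ of $\tilde C$ with it. Using the costs $\tilde C$, set $y=\sigma_W(x_1)$, $S=W-y$ and $G=G(S)$.

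3. **Second half.** If $y\in G$, travel to $y$ and let $(z,T')$ be the output of $\mathrm{RUN}(k-1,G,y)$. Otherwise stay at $z=y=x_1$. In that case, if $G\ne\varnothing$, let $T'$ be the table returned by a simulated call $\mathrm{RUN}(k-1,G,u_0)$, with $u_0$ drawn uniformly from $G$.

4. **New table.** For $u\in U\setminus G$, set $T''(u)=T(u)$. For $u\in G$, let $b$ be the first city of $T'(u)$, and let $p=\sigma_{S+b}^{-1}(b)$, again using $\tilde C$. Set $T''(u)$ to be $T(p)$ followed by $T'(u)$. Return $(z,T'')$.

**Lemma 3.** *A call $\mathrm{RUN}(k,U,x)$ returns a city $z$ and a table on $U$ whose paths have at most $2^k$ cities. In a real call, the salesman revisits no city, the path he follows from $x$ is the table's entry for $z$, and $C_z$ is still unread at the end.*

**Proof.** We use induction on $k$; the case $k=0$ is immediate. In Step 4, $b\in G$ is active in $S+b$, so $p\in S$. By (4), $T(p)$ avoids $G$, whereas $T'(u)$ lies in $G$. Their concatenation is therefore a simple path with at most $2^k$ cities.

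In a real call, Step 1 follows $T(x_1)$. If $y\notin G$, Lemma 2(b) shows that nothing further is read or traveled, and $T''(z)=T(x_1)$.

If $y\in G$, then $x_1\in S$, so $G$ is entirely unvisited by (4). The move to $y$ and the second call are therefore allowed. That call follows $T'(z)$, which starts at $y$, and it leaves $C_z$ unread. Since $\sigma_{S+y}^{-1}(y)=x_1$, the whole path is $T''(z)$. $\square$

The next vector to be read is always determined by earlier draws and reads. Mutual independence and induction on the number of reads thus give the following fact: conditional on all earlier draws and reads, the unread vectors are independent and have their original distributions.

In particular, whether or not Step 2 overwrites a row, $\tilde C$ is distributed as $C$ and is independent of $W$ and of all preceding draws and reads. A move from $x_1$ to $y$ costs exactly $\tilde C_{x_1y}$. It follows that, given its arguments, a call's output and cost are independent of earlier draws and reads. It also follows that real and simulated calls have the same output distribution.

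**Lemma 4.** *Suppose $x$ is uniform on $U$, and define*

$$\gamma_k=\sum_{j=1}^k\frac{2^{k-j}A}{s_j+1},\qquad D_k=\sum_{j=1}^k2^{j-1}s_j.$$

*Then $\mathrm{RUN}(k,U,x)$ has the following properties.*

*(a) The final city is uniform on $U$ and independent of the returned table.*

*(b) The expected travel cost is at most $\gamma_k$.*

*(c) The expected number $\ell_k(U)$ of cities on the salesman's path, including $x$, satisfies*

$$|U|\,\ell_k(U)\ge2^k(|U|-D_k). \tag{5}$$

**Proof.** We use induction on $k$, for all nonempty $U$ at once. The case $k=0$ is immediate.

Let $k\ge1$. By induction, $x_1$ is uniform on $U$ given $T$, so Lemma 2 applies conditionally on $T$, with $\ell=2^{k-1}$ and $s=s_k$. Put $H=(T,S,\tilde C)$. Then $H$ determines $G$, and $y$ is uniform on $U$ given $H$. Conditional on $H$, the salesman therefore performs the second half with probability $|G|/|U|$, and if he does, he starts it at a uniform city of $G$.

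(a) Condition on $H$. If $G=\varnothing$, then $z=y$ is uniform on $U$, and we regard $T'$ as empty. Otherwise, let $\Lambda_G$ be the distribution of the table returned by $\mathrm{RUN}(k-1,G,\cdot)$ from a uniform start. For $u\in G$ and any table $t$ on $G$, the induction hypothesis gives

$$\mathsf P(z=u,\ T'=t\mid H)=\frac{|G|}{|U|}\cdot\frac{\Lambda_G(t)}{|G|}=\frac{\Lambda_G(t)}{|U|}.$$

For $u\in U\setminus G$, we have $z=u$ exactly when $y=u$. The table $T'$ then comes from the simulated call, so the same probability is again $\Lambda_G(t)/|U|$. Hence $z$ is uniform on $U$ and independent of $(H,T')$. Step 4 computes $T''$ from $(H,T')$ alone, which proves (a).

(b) The first half costs at most $\gamma_{k-1}$ in expectation, and the exchange costs at most $A/(s_k+1)$ by Lemma 2(c). The second half costs at most $\mathsf E[|G|/|U|]\,\gamma_{k-1}\le\gamma_{k-1}$. These bounds add up to $\gamma_k$.

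(c) The two halves visit disjoint sets of cities. Set $\ell_{k-1}(\varnothing)=0$, so that (5) at level $k-1$ also holds for the empty set. Then

$$
\begin{aligned}
|U|\,\ell_k(U)&=|U|\,\ell_{k-1}(U)+\mathsf E\big[|G|\,\ell_{k-1}(G)\big]\\
&\ge2^{k-1}\big(|U|+\mathsf E|G|-2D_{k-1}\big)\\
&\ge2^{k-1}\big(2|U|-2^ks_k-2D_{k-1}\big)=2^k(|U|-D_k),
\end{aligned}
$$

where the second inequality is Lemma 2(d). $\square$

### 4.3. Performance Guarantees

For an integer $\kappa\ge1$, the policy $\pi_\kappa$ leaves the depot along a cheapest arc. It then performs *rounds* until every city has been visited, and returns to the depot.

Consider a round that begins with the unvisited set $U$, and let $m=|U|$. Set

$$K=\begin{cases}0,&\text{if } m\le n/2^\kappa\text{ or }m<2\kappa,\\ \min\{\kappa,\lfloor\log_2(m/\kappa)\rfloor\},&\text{otherwise,}\end{cases}\qquad s_j=\Big\lfloor\frac{m}{\kappa2^j}\Big\rfloor\quad(1\le j\le K).$$

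Each $s_j$ is at least one. The salesman travels to a uniformly chosen $x\in U$ without reading his current cost vector, and then executes $\mathrm{RUN}(K,U,x)$. By Lemma 3, the policy is feasible. Each round visits at least one new city.

Our first bound holds without any of the conditions (i)–(iii) or (3).

**Theorem 1.** *For every instance and every integer $\kappa\ge1$, the total expected cost of the rounds of $\pi_\kappa$ is at most*

$$(2\kappa^2A+4\kappa B)(1+\kappa\ln2)+\frac{3nB}{2^\kappa}. \tag{6}$$

*The policy runs in polynomial time. In expectation, it draws at most $2n$ scenarios and solves at most $2n^2$ assignment problems.*

**Proof.** Let $m_0=n/2^\kappa$, and define the nonincreasing function

$$\varphi(t)=\frac{2\kappa^2A+4\kappa B}{\max\{t,m_0\}}+\frac{2B}{2^\kappa}+B\cdot\mathbf 1\{t\le m_0\},\qquad t>0.$$

Consider a round that starts with $m$ unvisited cities and visits $L$ of them. We claim that, conditional on all earlier draws and reads,

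$$\mathsf E[\text{cost of the round}]\le\varphi(m)\,\mathsf E[L]. \tag{7}$$

The round's first arc is chosen independently of the unread vector at its tail, so its expected cost is at most $B$. If $K=0$, this is the only arc and $L=1$. Either $m\le m_0$ or $m_0<m<2\kappa$, and in both cases $\varphi(m)\ge B$.

Now let $K\ge1$, so that $m>m_0$. The choice of the $s_j$ gives

$$D_K\le\frac{Km}{2\kappa}\le\frac m2,\qquad\gamma_K\le\sum_{j=1}^K2^{K-j}A\,\frac{\kappa2^j}{m}\le\frac{\kappa^22^KA}{m}.$$

By Lemma 4, $\mathsf E[L]\ge2^{K-1}$, and the round's expected cost is at most $\gamma_K+B$. Moreover, either $K=\kappa$ or $\kappa2^{K+1}>m$, so $2^{1-K}\le2^{1-\kappa}+4\kappa/m$. Therefore

$$\frac{\gamma_K+B}{\mathsf E[L]}\le\frac{2\kappa^2A}{m}+\frac{4\kappa B}{m}+\frac{2B}{2^\kappa}=\varphi(m),$$

which proves (7).

Since $\varphi$ is nonincreasing, $\varphi(m)L\le\sum_{t=m-L+1}^m\varphi(t)$. In every execution, the ranges of summation belonging to the different rounds partition $\{1,\dots,n-1\}$. Summing (7) over the at most $n-1$ rounds and taking expectations bounds their total cost by

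$$\sum_{t=1}^{n-1}\varphi(t)\le\int_0^n\varphi(t)\,dt=(2\kappa^2A+4\kappa B)\Big(1+\ln\frac n{m_0}\Big)+\frac{2nB}{2^\kappa}+m_0B.$$

This equals (6).

A round makes at most $2^K-1$ calls with $k\ge1$, counting simulated calls. Each such call draws one scenario and solves at most one assignment problem for each $b\in G$; the problem in Step 2, if there is one, is that for $b=y$. Since $2^K\le n$, the running time is always polynomial. Since $2^K-1\le2\,\mathsf E[L]$ in every round, the expected total number of these calls is at most $2n$. $\square$

Combining this bound with Lemma 1 gives our main result.

**Theorem 2.** *Suppose (3) holds, as it does when costs are nonnegative and (iii) holds.*

*(a) With $\kappa=\lceil\log_2n\rceil$, the expected cost of $\pi_\kappa$ is at most*

$$3\big(\lceil\log_2n\rceil+1\big)^3\,\mathrm{OPT}.$$

*(b) Suppose also that all arc costs lie in $[c_*,Rc_*]$ for some $c_*>0$ and $R>1$. With $\kappa=\lceil\log_2R\rceil$, the expected cost of $\pi_\kappa$ is at most*

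$$3\big(\lceil\log_2R\rceil+1\big)^3\,\mathrm{OPT}.$$

Part (a) applies to every instance covered by (1). On those instances, choosing whichever of $\pi_\kappa$ and the fixed Christofides tour has the smaller guarantee improves the ratio from $O(\min\{n,\Gamma\})$ to $O(\min\{\log^3n,\Gamma\})$.

**Proof.** In both cases $nB\le2^\kappa\,\mathrm{OPT}$. In (a) this follows from $B\le\mathrm{OPT}$. In (b) it follows from $B\le Rc_*$ and $\mathrm{OPT}\ge nc_*$.

By (2) and (3), the first arc has expected cost $\mathsf E[\min_jC_{0j}]\le\mathrm{OPT}$. The vector at the last city $z$ is unread, so the return to the depot has conditional expected cost $\bar c_{z0}=v(z,\varnothing)\le\mathrm{OPT}$. By Theorem 1 and Lemma 1, the total expected cost is at most $\mathrm{OPT}$ times

$$2+4\kappa(\kappa+1)(1+\kappa\ln2)+3\ \le\ 2.8\kappa^3+6.8\kappa^2+4\kappa+5\ \le\ 3(\kappa+1)^3,$$

where we used $\ln2<0.7$ and $\kappa\ge1$. $\square$

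Fixed tours cannot match part (b) either, as a variant of THP's first example shows.

**Example 2 (Bounded Costs).** Let arcs into the depot cost $1$, and let the other arcs independently cost $1$ or $R$ with equal probability. Then $v(i,U)=|U|+1+(R-1)(1-2^{-|U|})$. Conditions (i)–(iii) hold with $\Gamma=R$, and $\mathrm{OPT}\le n+R$. Every fixed tour has expected cost at least $nR/2$, so its ratio is at least $R/4$ when $n\ge R$.

THP also ask for a theoretical analysis of the a posteriori bound $\mathsf E[Z]\le\mathrm{OPT}$, where $Z$ is the cost of an optimal tour under the realized matrix $C$. Theorem 1 gives one for metric realizations.

**Corollary 1.** *Suppose costs are nonnegative and $C_{ij}\le C_{ik}+C_{kj}$ almost surely for all distinct $i,j,k\in N\cup0$. With $\kappa=\lceil\log_2n\rceil$, the expected cost of $\pi_\kappa$, and hence $\mathrm{OPT}$, is at most $3(\kappa+1)^3\,\mathsf E[Z]$.*

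**Proof.** Shortcutting an optimal tour shows that $a(W,C)\le Z$ for every $W\subseteq N$, and that no arc costs more than $Z$. So $A$, $B$ and the expected costs of the policy's first and last arcs are each at most $\mathsf E[Z]$. The calculation in the proof of Theorem 2 then applies with $\mathsf E[Z]$ in place of $\mathrm{OPT}$. $\square$

This hypothesis is compatible with independence. For instance, suppose the load collected at $i$ must be taken directly to a location $X_i$ that is announced at pickup, and that these locations are independent, with $X_0=0$. For any possibly asymmetric metric $d$, the costs $C_{ij}=d(i,X_i)+d(X_i,j)$ always satisfy the triangle inequality.

## 5. Conclusions

For nonnegative costs and a monotone cost-to-go, the dynamic TSP with stochastic arc costs has a sampling-based polynomial-time policy within a factor $O(\log^3n)$ of optimal. Under the same assumptions, both ALP rollout and fixed tours can lose a factor linear in $n$.

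We do not know whether the exponent three is necessary. Example 1 shows that a bound in terms of $A$ and $B$ must lose a factor of order $\log n$, but it does not rule out a constant ratio to $\mathrm{OPT}$. Another question is whether (i)–(iii) permit a ratio polylogarithmic in $\Gamma$ and independent of $n$. Theorem 2(b) gives such a ratio when the lowest costs of the different arcs are within a fixed power of $\Gamma$ of one another. Finally, we have not tested the policy computationally.

## Appendix. Remaining Proofs

**Proof of Proposition 1.** Let $Q=n^2$ and $h_j=n+1-j$. For arcs into a city $j\in N$, define base costs

$$b_{ij}=\begin{cases}h_j,&1\le i<j,\\ h_j+Q,&i=0\text{ or }i>j.\end{cases}$$

These are integers with $1\le b_{ij}<2Q$. Arcs into the depot cost $1$, and all other arc costs are independent. With probability $1/\Gamma$, the cost $C_{ij}$ is drawn uniformly from $\{1,\dots,2Q\}$. With probability $q_{ij}$ it equals $\Gamma$, and otherwise it equals $b_{ij}$, where

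$$q_{ij}=\frac{2Q-b_{ij}-(Q+\frac12-b_{ij})/\Gamma}{\Gamma-b_{ij}}.$$

Keep $n$ fixed and let $\Gamma\to\infty$. Then $q_{ij}$ is eventually positive and is $O(1/\Gamma)$. Every arc into $N$ has mean $2Q$ and support $\{1,\dots,2Q,\Gamma\}$. All lowest costs equal $1$, so (i) and (ii) hold.

*The cost-to-go.* For $U\ne\varnothing$, let $f(i,U)$ be the least base cost of a simple path that starts at $i$ and continues through exactly $|U|-1$ cities, all in $U$. We claim that

$$v(i,U)\to2Q+1+f(i,U). \tag{8}$$

For $|U|=1$ the two sides are equal. For $|U|\ge2$, we use induction in (2). With probability tending to one, all arcs from $i$ into $U$ take their base costs. The minimum in (2) is bounded independently of $\Gamma$ unless all of these arcs cost $\Gamma$. That event has probability $O(\Gamma^{-2})$ and contributes $O(1/\Gamma)$ to the expectation. Since $f(i,U)=\min_{j\in U}\{b_{ij}+f(j,U\setminus j)\}$, (8) follows.

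*Monotonicity.* First, $v(i,\varnothing)=1<v(i,\{j\})$. Next, deleting a city $k$ other than the first from a path in $N$ lowers its base cost by at least $h_k\ge1$. Indeed, if the deletion creates an arc to a lower-numbered city, then one of the two removed arcs also led to a lower-numbered city.

Given a path that attains $f(i,U\cup j)$ with $U\ne\varnothing$, delete $j$ if it is present, and delete the last city otherwise. This shows that $f(i,U)\le f(i,U\cup j)-1$.

The path $0,2,3,\dots,n$ attains $f(0,N)=Q+n(n-1)/2$, because it pays $Q$ only once and omits the city with the largest $h_j$. From any $i\in N$, visiting $n-2$ cities of $\{2,\dots,n\}\setminus i$ in increasing order shows that $f(i,N\setminus i)\le f(0,N)-1$. By (8), condition (iii) holds for large $\Gamma$, and

$$\mathrm{OPT}\to3Q+1+n(n-1)/2<4Q.$$

*The two solutions.* Every fixed tour has expected cost $2Qn+1$, which exceeds $(n/2)\mathrm{OPT}$ for large $\Gamma$.

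The means and supports are invariant under permutations of $N$. The ALP values compared by the rollout policy at any step are therefore equal, and the policy takes a cheapest available arc. With probability tending to one, all arcs into $N$ take their base costs. The policy then travels $0,n,n-1,\dots,1,0$ and pays more than $nQ+1$. Since costs are positive, its expected cost exceeds $nQ>(n/4)\mathrm{OPT}$ for large $\Gamma$. $\square$

**Proof of Proposition 2.** We adapt the reduction of Sahni and Gonzalez (1976). Given a graph on $N\cup0$, let $\Gamma=4\rho(n)(n+1)$. Give cost $1$ to arcs between adjacent vertices and cost $\Gamma$ to all other arcs. Then replace each vector $C_i$ by the all-ones vector, independently with probability $1/(4(n+1))$. All lowest costs equal $1$, so (i) and (ii) hold.

If the graph is Hamiltonian, then $\mathrm{OPT}=n+1$. By Markov's inequality, a policy with ratio $\rho(n)$ pays less than $\Gamma$ with probability at least $3/4$. Also, with probability at least $3/4$, no vector is replaced. A simulation of the policy therefore finds a Hamiltonian cycle with probability at least $1/2$. The output can be checked in polynomial time, so $\mathrm{NP}=\mathrm{RP}$. $\square$
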